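\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bs}{\mathbf{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\osL}{\mathsf{osLip}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\intr}{\operatorname{int}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
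\newtheorem{remark}{Remark}

\title{Wasserstein Contraction under State-Dependent Noise:\\ An Exact Test in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a stochastic differential equation (SDE) with state-dependent noise contracts, without overshoot, the $p$-Wasserstein distance built on a given norm. The coefficients are locally Lipschitz on an open convex domain that solutions do not leave. For every norm, smooth or not, and every $p\in[1,\infty]$, we give pointwise conditions that are necessary and sufficient for contraction and for the associated incremental input-to-state estimate. The test adds an explicit noise penalty to the logarithmic norm of the Jacobian. We then characterize the \emph{neutral} covariances, whose penalty vanishes for $p=1$. For the $\ell_1$-norm, they are those whose $(i,j)$ entry depends only on $x_i$ and $x_j$. For strictly convex norms in dimension $n\ge2$, and for the $\ell_\infty$-norm in dimension $n\ge4$, they form one finite-dimensional family of quadratic polynomials. Finally, we prove a dichotomy for polyhedral norms. Under neutral noise, every contracting drift keeps its full rate for $p=1$. Under any other noise, no drift has a finite rate. If that noise is bounded and Lipschitz on $\real^n$, then for every rate and time horizon there is a drift contracting at that rate for which the SDE is bistable up to that horizon.
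\end{abstract}

\section{Introduction}

A vector field is contracting in a norm when the distance between any two of its trajectories decays exponentially, without overshoot. The property is useful largely because it has an exact pointwise test: the best rate is read off from the logarithmic norm of the Jacobian~\cite{Bullo}. The test holds in every norm, including the nonsmooth $\ell_1$- and $\ell_\infty$-norms used for networks, and it leads to estimates for input-to-state stability (ISS) and equilibrium tracking~\cite{DCGRB}. Kawano, Betteti, Davydov and Bullo~\cite{KBDB} recently carried the ISS estimate over to the laws of an SDE. When the noise does not depend on the state, they show that a contracting drift yields incremental ISS in every $p$-Wasserstein distance built on the same norm. Their proof drives two solutions by one Brownian motion, so that the noise cancels.

In this work, we determine exactly which noises are compatible with such an estimate. Common models, including the Jacobi diffusion that represents bounded noise in~\cite{KBDB}, depend on the state and do not cancel. There are two obstacles. The Wasserstein distance optimizes over all couplings, so a common Brownian motion may give the wrong answer. Moreover, It\^o's formula does not apply to a nonsmooth norm. We overcome both and obtain a stochastic version of the logarithmic norm test. It shows that the geometry of the norm is decisive: a noise that costs nothing in $\ell_1$ can rule out every finite rate in $\ell_\infty$.

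\textit{Literature review:} Stochastic contraction with independent noises goes back to~\cite{PTS}, and Wasserstein estimates in this line appear in~\cite{BS,BB}. For a common Brownian motion, stochastic logarithmic Lipschitz constants are studied in~\cite{Aminzare}. Koo, Lee and Shim~\cite{KLS} characterize $L^p$-contraction under common noise for convex Finsler structures of class $C^2$. Wu~\cite{Wu} gives sufficient conditions for Wasserstein contraction through smooth differential Lyapunov functions, and improves on common noise in the Riemannian case by rotating the Brownian motion. Contraction with overshoot, or in modified distances, can hold under weaker conditions on the drift~\cite{Eberle,Monmarche}.

For Euclidean and Riemannian distances, the case of isotropic noise is classical~\cite{vRS,NPS}, as is the optimization of couplings~\cite{CL}; see~\cite{ACJ} for scalar diffusions. The closest earlier result is due to Veysseire~\cite[Theorems 13 and 19]{Veysseire}. He computes the instantaneous $1$-Wasserstein rate of a general diffusion between two points at which the distance has a second-order expansion, and its pointwise limit for Riemannian distances and nondegenerate $C^1$ coefficients. To our knowledge, no exact test was available for general norms. The corners excluded by these smoothness assumptions are the source of our dichotomy.

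Several other ideas enter our analysis. Working with the dual norm is in the spirit of the duality between transport and gradient estimates~\cite{Kuwada}. Smoothed norms serve as Lyapunov functions in stochastic approximation~\cite{CMSS}, where nonsmooth contractions are known to convert noise into a large bias~\cite{ZHCX}. The condition that we find for $\ell_1$ is the one that Herbst and Pitt~\cite{HP} found for stochastic monotonicity. The differential system behind our quadratic family is the flat case of the metrizability equation of projective geometry~\cite{EM}.

\textit{Contributions:} Section~\ref{sec:test} contains the main result, Theorem~\ref{thm:main}. It gives necessary and sufficient conditions for the Wasserstein ISS estimate, for every norm and every $p\in[1,\infty]$. The coefficients are locally Lipschitz, the noise may be degenerate, and the state space is an open convex set that solutions do not leave. Under these conditions and a negative rate, the law tracks the input-dependent invariant law, when the latter exists, with the deterministic gain.

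In Section~\ref{sec:neutral}, we find the noises that leave the rate of every drift unchanged. For $p>1$, only constant covariances do so. For $p=1$, we give a geometric criterion valid in every norm, and solve it for $\ell_1$, for strictly convex norms ($n\ge2$), and for $\ell_\infty$ ($n\ge4$). An example shows that no common-noise argument attains these rates in general.

Section~\ref{sec:bistable} treats polyhedral norms and bounded Lipschitz noise on $\real^n$. We show that a noise violating the criterion, however weak, makes suitable contracting systems bistable for any prescribed time. Thus allowing overshoot or slower decay does not restore an estimate that is uniform over contracting drifts. For $\ell_\infty$ with $n\ge4$, it follows that the restriction to state-independent covariance in~\cite{KBDB} is necessary within this class of noises.

\textit{Paper organization:} Section~\ref{sec:prelim} fixes the setting, Sections~\ref{sec:test}--\ref{sec:bistable} present the results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendices.

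\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We fix a norm $\|\cdot\|$ on $\real^n$, with dual norm $\|\xi\|_*=\max_{\|v\|=1}\xi^\top v$. The norm is \emph{polyhedral} if its unit ball is a polytope, and \emph{strictly convex} if every unit vector is an extreme point of the ball. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\mathsf F}$. We write $\Sym$ for the symmetric $n\times n$ matrices, $e_i$ for the coordinate vectors, and $\partial_v$ for the derivative along $v$.

The logarithmic norm $\mu(M)$ is the least $b$ such that $\|\e^{tM}\|\le\e^{bt}$ for all $t\ge0$. The one-sided Lipschitz constant of a locally Lipschitz field on an open convex set is $\osL(F)=\sup_x\mu(DF(x))$. Here $x$ ranges over the points of differentiability, and omitting a null set does not change the supremum. If $F$ depends on an input, the supremum is also taken over the input.

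\subsection{Wasserstein Distances}
For $p\in[1,\infty]$, the distance $W_p(\nu,\nu')\in[0,\infty]$ is the infimum of the $L^p$-norm of $\|x-y\|$ over all couplings of $\nu$ and $\nu'$. It increases to $W_\infty$ as $p\to\infty$~\cite{GS}. For $p<\infty$, the cost $W_p^p$ is jointly convex under mixtures, and
\begin{equation}\label{eq:dual}
W_p(\nu,\nu')^p=\sup\Bigl\{\int f\,d\nu-\int g\,d\nu'\;:\;f(x)-g(y)\le\|x-y\|^p\text{ for all }x,y\Bigr\},
\end{equation}
where $f$ and $g$ are bounded and continuous~\cite[Theorems 4.8 and 5.10]{Villani}.

\subsection{Stochastic Differential Equations}
Consider the It\^o SDE
\begin{equation}\label{eq:SDE}
dx_t=F(x_t,u(t))\,dt+\Sigma(x_t,u(t))\,d\bs_t ,
\end{equation}
with covariance $A=\Sigma\Sigma^\top$ and generator $\cL_uf=\nabla f^\top F+\frac12\tr(A\Hess f)$. Inputs are deterministic measurable functions with values in a compact subset $\cU$ of a normed space $(\real^m,\|\cdot\|_\cU)$.

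\begin{assumption}[Local Lipschitzness and invariance]\label{asm}
The set $\cD\subset\real^n$ is open and convex. The maps $F$ and $\Sigma$ are continuous on $\cD\times\cU$ and Lipschitz in $x$ on compact subsets of $\cD$, uniformly in $u$. For every input and every $x_0\in\cD$, the solution of~\eqref{eq:SDE} almost surely stays in $\cD$ for all times.
\end{assumption}

This covers globally Lipschitz coefficients on $\real^n$, and Jacobi diffusions on an open box under Feller's condition. Let $\nu^x_t$ and $\nu^y_t$ be the laws of two solutions $x_t$ and $y_t$ with inputs $u^x$ and $u^y$. Our object of study is the estimate
\begin{equation}\label{eq:ISS}
W_p(\nu^x_t,\nu^y_t)\le\e^{bt}W_p(\nu^x_0,\nu^y_0)+\ell\int_0^t\e^{b(t-\tau)}\|u^x(\tau)-u^y(\tau)\|_\cU\,d\tau,\qquad t\ge0 .
\end{equation}
For $b=-c<0$, it expresses contraction at rate $c$ and incremental ISS. By~\cite[Section 5]{KBDB}, it holds on $\real^n$ when $\Sigma$ depends on neither $x$ nor $u$, the drift is Lipschitz with $\osL(F)\le-c$, and $F$ is $\ell$-Lipschitz in $u$.

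\subsection{Second Derivatives of the Dual Norm}
By Alexandrov's theorem, a finite convex function has a second-order expansion almost everywhere. Its distributional Hessian is the sum of this pointwise Hessian and a positive semidefinite singular measure~\cite[Sections 6.3--6.4]{EG}. Let $\cR$ be the set of all $\xi$ with $\|\xi\|_*=1$ at which
\begin{equation}\label{eq:alex}
\|\xi+\zeta\|_*=1+v_\xi^\top\zeta+\tfrac12\zeta^\top H_\xi\zeta+o(\|\zeta\|_2^2)
\end{equation}
for some $v_\xi\in\real^n$ and $H_\xi\in\Sym$. Almost every vector is a positive multiple of an element of $\cR$. Convexity and homogeneity give $H_\xi\succeq0$ and $H_\xi\xi=0$. Also, $v_\xi$ is the only vector with $\|v_\xi\|=\xi^\top v_\xi=1$. For a polyhedral norm, $H_\xi=0$ and $v_\xi$ ranges over the vertices of the unit ball.

\section{An Exact Test for Incremental ISS in Wasserstein Space}\label{sec:test}

We first define the quantity that replaces the one-sided Lipschitz constant.

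\begin{definition}[Noise penalty]
Let $A:\cD\to\Sym$ be locally Lipschitz and positive semidefinite. For $\xi\in\cR$ and $v=v_\xi$, set
\[
R_1=H_\xi,\quad \cS_1=\{S\in\Sym:Sv=0\};\qquad
R_p=H_\xi+\frac{vv^\top}{p-1},\quad \cS_p=\Sym\quad(1<p\le\infty),
\]
with $1/\infty=0$. At a point $x$ where $A$ is differentiable, the \emph{noise penalty} is
\begin{equation}\label{eq:kappa}
\kappa_p(x,\xi)=\frac12\sup_{S\in\cS_p}\tr\bigl(S\,\partial_vA(x)-A(x)SR_pS\bigr)\in[0,\infty].
\end{equation}
The \emph{Wasserstein one-sided Lipschitz constant} is
\begin{equation}\label{eq:osL}
\osL_{W_p}(F,A)=\sup_{u,\,x,\,\xi}\Bigl(\xi^\top D_xF(x,u)\,v_\xi+\kappa_p(x,\xi)\Bigr),
\end{equation}
where $u\in\cU$, $\xi\in\cR$, and $x$ ranges over the points at which $F(\cdot,u)$ and $A$ are differentiable.
\end{definition}

The penalty is nondecreasing in $p$, and $\kappa_\infty=\sup_{p<\infty}\kappa_p$.

\begin{theorem}[Exact test for incremental ISS]\label{thm:main}
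Under Assumption~\ref{asm}, let $p\in[1,\infty]$, $b\in\real$ and $\ell\ge0$. The following statements are equivalent:
\begin{enumerate}
\item estimate~\eqref{eq:ISS} holds for all initial laws on $\cD$ and all inputs;
\item estimate~\eqref{eq:ISS} holds for all deterministic initial states and all constant inputs;
\item the coefficients satisfy
\begin{itemize}
\item[A1.] Covariance: $A=\Sigma\Sigma^\top$ does not depend on $u$;
\item[A2.] Lipschitz in $u$: $\|F(x,u)-F(x,u')\|\le\ell\|u-u'\|_\cU$ for all $x,u,u'$;
\item[A3.] Contraction in $x$: $\osL_{W_p}(F,A)\le b$.
\end{itemize}
\end{enumerate}
\end{theorem}

Taking $\cU$ to be a single point, we see that~\eqref{eq:osL} is the best exponent $b$ in $W_p(\nu_t^x,\nu_t^y)\le\e^{bt}W_p(\nu^x_0,\nu^y_0)$. The proof of necessity uses the following lemma.

\begin{lemma}[Local test functions]\label{lem:test}
Let $p<\infty$ and $\lambda>0$. Consider solutions from $x_0,y_0\in\cD$ with constant inputs $u,u'$. Let $f$ and $g$ be of class $C^2$ near $x_0$ and $y_0$, respectively. If $f(x)-g(y)\le\lambda\|x-y\|^p$ near $(x_0,y_0)$, with equality at that point, then
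\[
\cL_uf(x_0)-\cL_{u'}g(y_0)\le\lambda\liminf_{t\downarrow0}\frac{W_p(\nu_t^x,\nu_t^y)^p-\|x_0-y_0\|^p}{t}.
\]
\end{lemma}
\begin{proof}
Choose balls in $\cD$ around $x_0$ and $y_0$ on which the inequality holds and $|f|,|g|\le M$. Let $\chi,\chi'$ be smooth $[0,1]$-valued cutoffs supported in these balls and equal to $1$ near their centers. The functions $\tilde f=\chi f-(1-\chi)M$ and $\tilde g=\chi'g+(1-\chi')M$ satisfy the inequality everywhere, since $\tilde f-\tilde g\le0$ whenever either argument is outside its ball. Hence $\E\tilde f(x_t)-\E\tilde g(y_t)\le\lambda W_p(\nu_t^x,\nu^y_t)^p$, with equality at $t=0$. Both functions are constant outside compact subsets of $\cD$, so Dynkin's formula gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii). The implication (iii)$\Rightarrow$(i) is proved in Appendix~\ref{app:suff}. Assume (ii). It then holds for all smaller exponents, so we may take $p<\infty$.

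(Proof of A1 and A2) Fix $x\in\cD$, $S\in\Sym$, and $\xi$ with $\|\xi\|_*<1$. The function $f(x+d)=\xi^\top d+\frac12d^\top Sd$ is $1$-Lipschitz near $x$. Lemma~\ref{lem:test} with exponent $1$, $g=f$ and $x_0=y_0=x$ gives
\[
\xi^\top\bigl(F(x,u)-F(x,u')\bigr)+\tfrac12\tr\bigl(S(A(x,u)-A(x,u'))\bigr)\le\ell\|u-u'\|_\cU .
\]
Since $S$ and $\xi$ are arbitrary, A1 and A2 follow.

(Proof of A3) Fix $u,x,\xi$ as in~\eqref{eq:osL}, and write $v=v_\xi$ and $\varphi=\|\cdot\|^p/p$. We claim that
\begin{equation}\label{eq:subjet}
\varphi(v+d)\ge\tfrac1p+\xi^\top d+\zeta^\top d-\tfrac12\zeta^\top R_p\zeta-o\bigl(\|\zeta\|_2^2+\|d\|_2^2\bigr),
\end{equation}
where $\zeta$ is arbitrary if $p>1$, and $\zeta^\top v=0$ if $p=1$. For $p>1$, insert~\eqref{eq:alex} into Young's inequality $\varphi(v+d)\ge(\xi+\zeta)^\top(v+d)-\|\xi+\zeta\|_*^q/q$, where $q=p/(p-1)$. For $p=1$, insert it into $\|v+d\|\ge(\xi+\zeta)^\top(v+d)/\|\xi+\zeta\|_*$.

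Fix $S\in\cS_p$, a number $\theta>0$, and $h>0$ with $x+hv\in\cD$. With $T=\frac h2SR_pS+\theta\I_n$, define
\[
f(x+hv+d_1)=\tfrac hp+\xi^\top d_1+\tfrac12d_1^\top(S-T)d_1,\qquad
g(x+d_0)=\xi^\top d_0+\tfrac12d_0^\top(S+T)d_0 .
\]
Apply~\eqref{eq:subjet} with $d=(d_1-d_0)/h$ and $\zeta=S(d_0+d_1)/2$. We have $h\zeta^\top d=\frac12(d_1^\top Sd_1-d_0^\top Sd_0)$ and, by convexity, $\zeta^\top R_p\zeta\le\frac12(d_0^\top SR_pSd_0+d_1^\top SR_pSd_1)$. Therefore $f(x')-g(y')\le h\varphi((x'-y')/h)$ near $(x+hv,x)$, with equality at that point. Lemma~\ref{lem:test}, with $\lambda=h^{1-p}/p$ and $u'=u$, yields
\[
\xi^\top\bigl(F(x+hv,u)-F(x,u)\bigr)+\tfrac12\tr\bigl(S(A(x+hv)-A(x))\bigr)-\tfrac12\tr\bigl(T(A(x+hv)+A(x))\bigr)\le bh .
\]
Let $\theta\to0$, divide by $h$, and let $h\to0$. The supremum over $S$ gives A3.
\end{proof}

\begin{remark}[Comparisons]\label{rem:comp}
\begin{enumerate}
\item For $F(x)=Mx$ and $\Sigma=0$, the theorem gives $\mu(M)=\sup_{\xi\in\cR}\xi^\top Mv_\xi$. Hence $\osL_{W_p}(F,A)\ge\osL(F)$, with equality when $\kappa_p\equiv0$. For constant $A$, we recover the estimate of~\cite{KBDB}, together with its converse.
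\item If $A(x)\succ0$ and $p>1$, let $r_i$ be the eigenvalues of $A^{-1/2}R_pA^{-1/2}$, and let $J$ be the matrix of $A^{-1/2}(\partial_vA)A^{-1/2}$ in an orthonormal eigenbasis. Maximizing entrywise gives $\kappa_p=\frac14\sum_{i,j}J_{ij}^2/(r_i+r_j)$, with $0/0=0$.
\item For the Euclidean norm, $p=1$ and $A\succ0$, formula~\eqref{eq:osL} agrees with the flat case of~\cite[Theorem 19]{Veysseire}.
\end{enumerate}
\end{remark}

The equilibrium tracking bound of~\cite{DCGRB} now extends to laws with the same gain.

\begin{corollary}[Tracking of invariant laws]
Under Assumption~\ref{asm}, let A1--A3 hold with $p<\infty$ and $b=-c<0$. Suppose that each constant input $\theta$ admits an invariant law $\nu^\star_\theta$ on $\cD$ with finite $p$-th moment. Then the law $\nu_t$ of a solution with measurable input $\theta(\cdot)$ satisfies
\[
W_p(\nu_t,\nu^\star_{\theta(t)})\le\e^{-ct}W_p(\nu_0,\nu^\star_{\theta(t)})+\ell\int_0^t\e^{-c(t-\tau)}\|\theta(t)-\theta(\tau)\|_\cU\,d\tau .
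\]
If $\theta(\cdot)$ is of class $C^1$ and $\nu_0$ has finite $p$-th moment, then
\[
\limsup_{t\to\infty}W_p(\nu_t,\nu^\star_{\theta(t)})\le\frac{\ell}{c^2}\limsup_{t\to\infty}\|\dot\theta(t)\|_\cU .
\]
\end{corollary}
\begin{proof}
For fixed $t$, apply~\eqref{eq:ISS} to the input $\theta(\cdot)$ and to the stationary solution with constant input $\theta(t)$. For two stationary solutions, \eqref{eq:ISS} gives $W_p(\nu^\star_\theta,\nu^\star_{\theta'})\le\frac\ell c\|\theta-\theta'\|_\cU$, so the first term tends to zero. For a $C^1$ input, the integral is at most $\frac1c\int_0^t\e^{-c(t-\tau)}\|\dot\theta(\tau)\|_\cU\,d\tau$.
\end{proof}

\section{Noise That Preserves the Contraction Rate}\label{sec:neutral}

In this section, $A:\cD\to\Sym$ is locally Lipschitz and positive semidefinite, and drifts are locally Lipschitz. The statements concern the quantity~\eqref{eq:osL}, which is the exact exponent of the SDE whenever Assumption~\ref{asm} holds.

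\subsection{Neutral Covariances}

\begin{definition}[Neutral covariance]
The covariance $A$ is \emph{neutral} for $\|\cdot\|$ if, for every extreme point $v$ of the unit ball and every $\eta$ with $\eta^\top v=0$, the function $\eta^\top A(\cdot)\eta$ is constant on each segment of $\cD$ parallel to $v$.
\end{definition}

In words, moving along an extreme direction does not change the noise transversal to that direction.

\begin{theorem}[Noise with zero penalty]\label{thm:neutral}
\begin{enumerate}
\item The equality $\osL_{W_1}(F,A)=\osL(F)$ holds for every drift if and only if $A$ is neutral.
\item For $p>1$, the equality $\osL_{W_p}(F,A)=\osL(F)$ holds for every drift if and only if $A$ is constant.
\item If the norm is polyhedral and $A$ is not neutral, then $\osL_{W_p}(F,A)=\infty$ for every drift and every $p\in[1,\infty]$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Remark~\ref{rem:comp}(i) and the choice $F=0$, equality holds for every drift if and only if $\kappa_p\equiv0$. Scaling $S$ in~\eqref{eq:kappa} shows that $\kappa_p(x,\xi)=0$ if and only if $\tr(S\,\partial_{v_\xi}A(x))=0$ for all $S\in\cS_p$.

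Let $\mathcal E=\{v_\xi:\xi\in\cR\}$. Its elements are exposed, hence extreme, points of the unit ball. The identity $\|\xi\|_*=\sup_{v\in\mathcal E}\xi^\top v$ holds on a dense set, hence everywhere. The ball is therefore the convex hull of the closure of $\mathcal E$. Thus $\mathcal E$ spans $\real^n$, which proves (ii), and its closure contains every extreme point.

The space $\cS_1$ is spanned by the matrices $\eta\eta^\top$ with $\eta^\top v=0$. So $\kappa_1\equiv0$ means that, at every point of differentiability,
\begin{equation}\label{eq:neutral}
\eta^\top\partial_vA(x)\,\eta=0\quad\text{whenever }\eta^\top v=0,
\end{equation}
for all $v\in\mathcal E$. This property passes to limits in $v$, so it is equivalent to~\eqref{eq:neutral} for all extreme $v$. Neutrality implies~\eqref{eq:neutral}. Conversely, by Fubini's theorem and continuity, \eqref{eq:neutral} for almost every $x$ implies neutrality. This proves (i).

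For a polyhedral norm, $H_\xi=0$ and so $\kappa_1\in\{0,\infty\}$. If $A$ is not neutral, then~\eqref{eq:neutral} fails for some vertex on a set of positive measure. That set contains a point of differentiability of $F$, at which $\kappa_p\ge\kappa_1=\infty$ for some $\xi$.
\end{proof}

For a polyhedral norm and a neutral $A\succ0$, condition~\eqref{eq:neutral} says that $\partial_vA=vw^\top+wv^\top$ for some vector $w=w(x,v)$. Since $Sv$ ranges over $\real^n$, formula~\eqref{eq:kappa} becomes
\begin{equation}\label{eq:poly}
\kappa_p=\frac{p-1}{2}\,w^\top A^{-1}w,\qquad 1\le p<\infty .
\end{equation}

\subsection{Classification}

Consider the family
\begin{equation}\label{eq:quad}
A(x)=A_0+xw_0^\top+w_0x^\top+\lambda\,xx^\top,\qquad A_0\in\Sym,\quad w_0\in\real^n,\quad\lambda\in\real .
\end{equation}

\begin{theorem}[Classification of neutral covariances]\label{thm:class}
\begin{enumerate}
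\item For the $\ell_1$-norm, $A$ is neutral if and only if each entry $A_{ij}$ depends only on $x_i$ and $x_j$.
\item Every covariance of the form~\eqref{eq:quad} is neutral for every norm.
\item For a strictly convex norm with $n\ge2$, and for the $\ell_\infty$-norm with $n\ge4$, every neutral covariance has the form~\eqref{eq:quad}.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

\begin{remark}[Jacobi and Wright--Fisher noise]
The Jacobi covariance $\sigma^2\operatorname{diag}(x_i(a_i-x_i))$ on an open box and the Wright--Fisher covariance $\sigma^2(\operatorname{diag}(x)-xx^\top)$ on the open simplex are neutral for $\ell_1$. Hence every $\ell_1$-contracting drift satisfying Assumption~\ref{asm} keeps its rate in $W_1$. For $n\ge2$, the Jacobi covariance violates~\eqref{eq:neutral} for $\ell_\infty$, with $v=(1,\dots,1)$ and $\eta=e_1-e_2$. In that norm, no drift has a finite rate.
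\end{remark}

\begin{remark}[Common noise is not sufficient]
Let $n\ge2$, and take $A=\I_n-xx^\top$ and $F=-cx$ on the open Euclidean unit ball, with $c\ge(n+1)/2$. Solutions stay in the ball, because $V=-\log(1-\|x\|_2^2)$ satisfies $\cL V\le n$. By Theorems~\ref{thm:main}, \ref{thm:neutral} and~\ref{thm:class}, the SDE contracts $W_1$ at rate $c$ in every norm.

No locally Lipschitz factorization $A=\Sigma\Sigma^\top$ gives $\E\|x_t-y_t\|_2\le\e^{-ct}\|x_0-y_0\|_2$ for all initial states under a common Brownian motion. Indeed, $\E[x_t-y_t]=\e^{-ct}(x_0-y_0)$, so this bound would force $x_t-y_t$ to remain parallel to $x_0-y_0$. Each column $\sigma$ of $\Sigma$ would then have $\sigma(x)-\sigma(y)$ parallel to $x-y$ for all $x,y$. Comparing triples of noncollinear points gives $\sigma(x)=\alpha+\gamma x$ with $\gamma\in\real$. The coefficient of $xx^\top$ in $A$ would be nonnegative, a contradiction.
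\end{remark}

\subsection{Norms with a Bounded Penalty}

We also identify the norms in which a large enough contraction rate compensates for any Lipschitz noise. The condition below is equivalent to $\|\cdot\|^2$ having a Lipschitz gradient.

\begin{proposition}[Bounded penalty]
Let $\cD=\real^n$ and $p<\infty$.
\begin{enumerate}
\item Suppose that $\|\cdot\|_*^2-\gamma\|\cdot\|_2^2$ is convex for some $\gamma>0$. If $\|\Sigma(x)-\Sigma(y)\|_{\mathsf F}\le L\|x-y\|$ for all $x,y$, then $\kappa_p\le\max\{1,p-1\}L^2/(2\gamma)$.
\item For every other norm, there is a vector $v$ such that $A(x)=(2+\sin v^\top x)\I_n$ has $\osL_{W_p}(F,A)=\infty$ for every drift.
\end{enumerate}
\end{proposition}
\begin{proof}
By Alexandrov's theorem, the convexity condition holds if and only if $H_\xi+v_\xi v_\xi^\top\succeq\gamma\I_n$ on $\cR$. In that case $SR_pS\succeq\gamma'S^2$ on $\cS_p$, with $\gamma'=\gamma/\max\{1,p-1\}$. A limit point $G$ of the difference quotients of $\Sigma$ along $v_\xi$ satisfies $\partial_{v_\xi}A=G\Sigma^\top+\Sigma G^\top$ and $\|G\|_{\mathsf F}\le L$. Hence $\tr(S\,\partial_{v_\xi}A)\le\gamma'\|S\Sigma\|_{\mathsf F}^2+L^2/\gamma'$, which gives (i).

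Otherwise, there are $\xi_k\in\cR$ and Euclidean unit vectors $\zeta_k$ with $\zeta_k^\top H_{\xi_k}\zeta_k+(v_{\xi_k}^\top\zeta_k)^2\to0$. We may assume $v_{\xi_k}\to v$. The vectors $\eta_k=\zeta_k-(v_{\xi_k}^\top\zeta_k)\xi_k$ satisfy $\eta_k^\top v_{\xi_k}=0$, $\|\eta_k\|_2\to1$ and $\eta_k^\top H_{\xi_k}\eta_k\to0$. Taking multiples of $\eta_k\eta_k^\top$ in~\eqref{eq:kappa} gives $\kappa_1(x,\xi_k)\to\infty$ whenever $\cos v^\top x\ne0$.
\end{proof}

\section{Noise-Induced Bistability in Polyhedral Norms}\label{sec:bistable}

The infinite exponent in Theorem~\ref{thm:neutral}(iii) might appear to be a short-time effect. We show that it can persist on any time scale. At a vertex $v$, a contracting drift can convert transversal fluctuations into a push along $v$ that grows with their variance. If this variance increases along $v$, the result is positive feedback.

\begin{theorem}[Noise-induced bistability]\label{thm:bistable}
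Let the norm be polyhedral and $\cD=\real^n$. Let $\Sigma=\Sigma(x)$ be bounded and globally Lipschitz, and suppose that $A$ is not neutral. Then there are $\bar x\in\real^n$, $\bar r>0$, and $v,\xi$ with $\|v\|=\|\xi\|_*=1$, having the following property. For all $c>0$, $\alpha\in(0,1)$, $\theta\in(0,\bar r]$ and $0<t_1<T$, there is a smooth, globally Lipschitz drift with $\osL(F)\le-c$ such that the solutions $x^\pm_t$ from $\bar x\pm\theta v$ satisfy
\[
\Prob\bigl(\pm\xi^\top(x^\pm_t-\bar x)\ge\bar r\ \text{ for all }t\in[t_1,T]\bigr)\ge1-\alpha .
\]
For $\alpha\le1/4$, their laws are therefore at $W_1$-distance at least $\bar r$ throughout $[t_1,T]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bistable}.
\end{proof}

The separation $\bar r$ does not depend on the rate $c$, the initial distance $2\theta$, or the horizon $T$. The drift and its Lipschitz constant do depend on them. Since neutrality is invariant under scaling, the theorem applies to arbitrarily weak noise.

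\begin{corollary}[Dichotomy]
Let the norm be polyhedral, $\cD=\real^n$, and $\Sigma=\Sigma(x)$ bounded and globally Lipschitz. Consider globally Lipschitz drifts without input and deterministic initial states. The following statements are equivalent:
\begin{enumerate}
\item $A$ is neutral;
\item for every $c>0$, every drift with $\osL(F)\le-c$ satisfies $W_1(\nu_t^x,\nu_t^y)\le\e^{-ct}\|x_0-y_0\|$ for all $x_0,y_0,t$;
\item for some drift, some $p\in[1,\infty]$ and some $b\in\real$, we have $W_p(\nu_t^x,\nu_t^y)\le\e^{bt}\|x_0-y_0\|$ for all $x_0,y_0,t$;
\item there are $c>0$ and a function $\omega$, with $\omega(r,t)\to0$ as $t\to\infty$ for each $r$, such that every drift with $\osL(F)\le-c$ satisfies $W_1(\nu_t^x,\nu_t^y)\le\omega(\|x_0-y_0\|,t)$ for all $x_0,y_0,t$.
\end{enumerate}
For the $\ell_\infty$-norm with $n\ge4$, they hold if and only if $A$ is constant.
\end{corollary}
\begin{proof}
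Theorems~\ref{thm:main} and~\ref{thm:neutral} give (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(i). Item (ii) implies (iii) and (iv), and Theorem~\ref{thm:bistable} gives (iv)$\Rightarrow$(i). The last claim follows from Theorem~\ref{thm:class}, because a bounded function of the form~\eqref{eq:quad} on $\real^n$ is constant.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have obtained an exact pointwise test for Wasserstein contraction and incremental ISS of locally Lipschitz SDEs in an arbitrary norm. The effect of the noise is a single penalty, determined by the variation of the covariance and the curvature of the dual norm. For $p=1$ and polyhedral norms, the penalty is either zero or infinite. In the second case, bounded Lipschitz noise on $\real^n$ can make strongly contracting systems bistable for any prescribed time. Our analysis does not cover state-dependent metrics or domains whose boundary is reached.

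\appendix

\section{Proof of Sufficiency in Theorem~\ref{thm:main}}\label{app:suff}

Fix a compact convex set $K\subset\cD$ with nonempty interior, and a number $\delta>0$. Put $A_\delta=A+\delta\I_n$. Its penalty $\kappa_p^\delta$ satisfies $\kappa^\delta_p\le\kappa_p$. In the next two lemmas, $u$ ranges over $\cU$, $\xi$ over $\cR$, and $x$ over the points of $\intr K$ at which $F(\cdot,u)$ and $A$ are differentiable.

\begin{lemma}[From $p=1$ to $p>1$]\label{lem:p1}
There is a constant $C$, independent of $x$ and $\xi$, such that $\kappa^\delta_p\le\kappa_1^\delta+C(p-1)$ for all $p\in(1,\infty)$.
\end{lemma}
\begin{proof}
Let $\sigma=A_\delta(x)^{1/2}$ and $J=\sigma^{-1}(\partial_{v_\xi}A)\sigma^{-1}$. Write $S,v,\xi,H$ for $\sigma S\sigma$, $\sigma^{-1}v_\xi$, $\sigma\xi$, $\sigma^{-1}H_\xi\sigma^{-1}$. This change of variables replaces $A_\delta$ by $\I_n$ and preserves $\xi^\top v=1$ and $H\xi=0$. Both $J$ and $\xi$ are uniformly bounded.

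Choose an orthonormal basis whose first vector is parallel to $v$ and in which the block $(H_{ij})_{i,j\ge2}$ is $\operatorname{diag}(h_i)$. Maximizing entrywise gives
\[
2\kappa_1^\delta=\sum_{i,j\ge2}\frac{J_{ij}^2}{2(h_i+h_j)},
\]
with $0/0=0$. We may assume that this is finite. For $i,j\ge2$, put
\[
G_{11}=J_{11}/2,\qquad G_{1j}=J_{1j},\qquad G_{i1}=0,\qquad G_{ij}=J_{ij}h_i/(h_i+h_j).
\]
Then $G+G^\top=J$, $\|G\|_{\mathsf F}\le\|J\|_{\mathsf F}$, and $\sum_{i,j\ge2}G_{ij}^2/h_i=2\kappa^\delta_1$.

Given $S\in\Sym$, let $M=S-\xi v^\top S$. Its first row is zero, and $SHS=M^\top HM$. Hence
\begin{align*}
\tr(SJ-SHS)-\frac{\|Sv\|_2^2}{p-1}
&=\sum_{i\ge2,\;j\ge1}\bigl(2G_{ij}M_{ij}-h_iM_{ij}^2\bigr)+2(Sv)^\top G^\top\xi-\frac{\|Sv\|_2^2}{p-1}\\
&\le2\kappa_1^\delta+(p-1)\|G^\top\xi\|_2^2 .\qedhere
\end{align*}
\end{proof}

The key step is to smooth the \emph{dual} norm. The test is linear in a power of that norm, and the singular part of the Hessian has a favorable sign.

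\begin{lemma}[Smoothing that preserves the test]\label{lem:smooth}
Let $1<p<\infty$, and suppose that $\xi^\top D_xF(x,u)v_\xi+\kappa_p^\delta(x,\xi)\le\beta$ for all $u,x,\xi$. Then there are smooth functions $\varphi_\varepsilon$ on $\real^n$, with $Q=\Hess\varphi_\varepsilon(z)\succ0$, such that, as $\varepsilon\to0$,
\begin{gather}
\varphi_\varepsilon(z)=\|z\|^p/p+o(1),\qquad\|\nabla\varphi_\varepsilon(z)\|_*\le\|z\|^{p-1}+o(1),\label{eq:sm1}\\
\nabla\varphi_\varepsilon(z)^\top D_xF(x,u)z+\tfrac12\sup_{S\in\Sym}\tr\bigl(S\,\partial_zA(x)-A_\delta(x)SQ^{-1}S\bigr)\le\beta\|z\|^p+o(1),\label{eq:sm2}
\end{gather}
uniformly in $u$, $x$ and $z\in K-K$.
\end{lemma}
\begin{proof}
Let $q=p/(p-1)$ and $\psi=\|\cdot\|_*^q/q$, whose Legendre transform is $\varphi=\|\cdot\|^p/p$. At $\zeta=\lambda\xi$, with $\lambda>0$ and $\xi\in\cR$, the function $\psi$ has gradient $\lambda^{q-1}v_\xi$ and Hessian $\lambda^{q-2}R_p$. Apply the hypothesis with the matrix $S/\lambda$ and multiply by $\lambda^q$. For every $S\in\Sym$ and almost every $\zeta$, we obtain
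\begin{equation}\label{eq:linear}
\zeta^\top D_xF\,\nabla\psi(\zeta)+\tfrac12\tr\bigl(S\,\partial_{\nabla\psi(\zeta)}A-A_\delta S\Hess\psi(\zeta)S\bigr)\le\beta q\psi(\zeta).
\end{equation}

For $\varepsilon\in(0,1]$ and a standard Gaussian vector $Z$, put $\psi_\varepsilon(\zeta)=\E\psi(\zeta+\varepsilon Z)$. This function is smooth, satisfies $\psi_\varepsilon\ge\psi$, and converges to $\psi$ locally uniformly. The second distributional derivative of $\psi$ in any direction is a nonzero positive measure, so $\Hess\psi_\varepsilon\succ0$. The singular part of the Hessian of $\psi$ is positive semidefinite, so
\begin{equation}\label{eq:sing}
\Hess\psi_\varepsilon(\zeta)\succeq\E\Hess\psi(\zeta+\varepsilon Z).
\end{equation}
Since $\psi_\varepsilon$ is superlinear, its Legendre transform $\varphi_\varepsilon$ is smooth. For $\zeta=\nabla\varphi_\varepsilon(z)$, we have $z=\nabla\psi_\varepsilon(\zeta)$ and $Q^{-1}=\Hess\psi_\varepsilon(\zeta)$.

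For $z\in K-K$, the inequality $\psi(\zeta)\le\psi_\varepsilon(\zeta)\le\zeta^\top z+\psi_\varepsilon(0)$ confines $\zeta$ to a bounded set independent of $\varepsilon$. The subgradients of $\varphi$ on $K-K$ are bounded as well. Hence $\varphi_\varepsilon\to\varphi$ uniformly on $K-K$. Averaging Euler's identity $q\psi(\zeta')=\zeta'^\top\nabla\psi(\zeta')$ over $\zeta'=\zeta+\varepsilon Z$ gives
\[
q\psi_\varepsilon(\zeta)=\zeta^\top z+o(1)=\psi_\varepsilon(\zeta)+\varphi_\varepsilon(z)+o(1).
\]
Thus $q\psi_\varepsilon(\zeta)=\|z\|^p+o(1)$. As $\|\zeta\|_*^q\le q\psi_\varepsilon(\zeta)$, this proves~\eqref{eq:sm1}.

Finally, average~\eqref{eq:linear} over $\zeta+\varepsilon Z$ and use~\eqref{eq:sing}. The only new term is $\varepsilon\,\E[Z^\top D_xF\,\nabla\psi(\zeta+\varepsilon Z)]$. It is $O(\varepsilon)$ and does not involve $S$. This proves~\eqref{eq:sm2}.
\end{proof}

The next lemma is a form of the optimal coupling of two Gaussian laws; compare~\cite{GS,Veysseire}. We write $\|M\|_Q^2=\tr(M^\top QM)$.

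\begin{lemma}[Optimal rotation]\label{lem:rot}
Let $Q\succ0$, and let $A_s\succ0$, $s\in[0,1]$, be a Lipschitz path with $\sigma_s=A_s^{1/2}$. Put $M=\sigma_1Q\sigma_0$ and $O=M(M^\top M)^{-1/2}$. Then $O$ is orthogonal and
\[
\|\sigma_0-\sigma_1O\|_Q^2\le\int_0^1\sup_{S\in\Sym}\tr\bigl(S\dot A_s-A_sSQ^{-1}S\bigr)\,ds .
\]
\end{lemma}
\begin{proof}
The polar factor $O$ maximizes $\tr(M^\top O)$ over orthogonal matrices, so it minimizes the left-hand side. It therefore suffices to find some orthogonal matrix satisfying the bound.

The supremum is attained at the solution $S_s$ of $\dot A_s=Q^{-1}S_sA_s+A_sS_sQ^{-1}$, and its value is $\tr(A_sS_sQ^{-1}S_s)$. The path $S_s$ is bounded and measurable. Solve $\dot\Gamma_s=Q^{-1}S_s\Gamma_s$ with $\Gamma_0=\sigma_0$. Then $\Gamma_s\Gamma_s^\top$ and $A_s$ solve the same linear equation with the same initial value, so they are equal. Hence $\sigma_1^{-1}\Gamma_1$ is orthogonal and $\|\dot\Gamma_s\|_Q^2=\tr(A_sS_sQ^{-1}S_s)$. We conclude by $\|\Gamma_1-\Gamma_0\|_Q^2\le\int_0^1\|\dot\Gamma_s\|_Q^2\,ds$.
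\end{proof}

\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
The case $p=\infty$ follows from the finite exponents by letting $p\to\infty$. By joint convexity of $W_p^p$ and Minkowski's inequality, it suffices to treat deterministic initial states $x_0,y_0$. Fix $t>0$, put $\Delta(s)=\ell\|u^x(s)-u^y(s)\|_\cU$, and choose $K$ with $x_0,y_0\in\intr K$.

\emph{Step 1: the coupling.} First let $1<p<\infty$ and $\beta=b$, so that Lemma~\ref{lem:smooth} applies. Let $\Pi$ be the Euclidean projection onto $K$, and let $\sigma(x)=A_\delta(\Pi x)^{1/2}$. Let $O(x,y)$ be the matrix of Lemma~\ref{lem:rot} for $\sigma_0=\sigma(x)$, $\sigma_1=\sigma(y)$ and $Q=\Hess\varphi_\varepsilon(\Pi x-\Pi y)$. Both $\sigma$ and $O$ are bounded and Lipschitz. With an $n$-dimensional Brownian motion, solve
\begin{align*}
d\tilde x_s&=F(\Pi\tilde x_s,u^x(s))\,ds+\sigma(\tilde x_s)\,d\bs_s,&\tilde x_0&=x_0,\\
d\tilde y_s&=F(\Pi\tilde y_s,u^y(s))\,ds+\sigma(\tilde y_s)O(\tilde x_s,\tilde y_s)\,d\bs_s,&\tilde y_0&=y_0 .
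\end{align*}
By L\'evy's theorem, $\int O\,d\bs$ is a Brownian motion. The marginal laws of $\tilde x$ and $\tilde y$ therefore depend on $K$ and $\delta$, but not on $\varepsilon$ or $p$.

For $x,y\in\intr K$, $z=x-y$ and $u\in\cU$, we have, uniformly,
\begin{equation}\label{eq:twopoint}
\nabla\varphi_\varepsilon(z)^\top\bigl(F(x,u)-F(y,u)\bigr)+\tfrac12\|\sigma(x)-\sigma(y)O(x,y)\|_Q^2\le\beta\|z\|^p+o(1).
\end{equation}
Indeed, fix $z$ and $u$. By Fubini's theorem, for almost every $x$ the coefficients are differentiable at $x-sz$ for almost every $s\in[0,1]$. Integrate~\eqref{eq:sm2} along this segment and apply Lemma~\ref{lem:rot}, noting that the supremum is unchanged when $\dot A_s$ changes sign. The remaining $x$ follow by continuity.

\emph{Step 2: the estimate up to the exit time.} Let $\tau$ be the first time at which $\tilde x$ or $\tilde y$ leaves $\intr K$, and let $z_s=\tilde x_s-\tilde y_s$. For $r_0>\|z_0\|$, define
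\[
r(s)=\e^{\beta s}r_0+\int_0^s\e^{\beta(s-s')}\Delta(s')\,ds',\qquad
\Phi_s=\e^{-\beta s}r(s)^{1-p}\varphi_\varepsilon(z_s),\qquad\rho_s=\frac{\|z_s\|}{r(s)} .
\]
By It\^o's formula, \eqref{eq:sm1}, \eqref{eq:twopoint} and A2, the drift of $\varphi_\varepsilon(z_s)$ before time $\tau$ is at most $\beta\|z_s\|^p+\Delta(s)\|z_s\|^{p-1}+o(1)$. Since $\dot r=\beta r+\Delta$, the drift of $\Phi_s$ is at most
\[
\e^{-\beta s}\Delta(s)\Bigl(\rho_s^{p-1}-\frac{p-1}{p}\rho_s^p\Bigr)+o(1)\le\frac1p\e^{-\beta s}\Delta(s)+o(1),
\]
by Young's inequality. Also $\Phi_0\le r_0/p+o(1)$, so $\E\Phi_{t\wedge\tau}\le\e^{-\beta t}r(t)/p+o(1)$. As $\Phi_{t\wedge\tau}\ge-o(1)$, we obtain
\begin{equation}\label{eq:killed}
\E\bigl[\|z_t\|^p\,\mathbf 1_{\{\tau>t\}}\bigr]\le r(t)^p+o(1).
\end{equation}

Let $f,g$ be admissible in~\eqref{eq:dual}, and let $r^\star=\e^{bt}\|x_0-y_0\|+\int_0^t\e^{b(t-s)}\Delta(s)\,ds$. Let $P^x$ and $P^y$ be the probabilities that $\tilde x$ and $\tilde y$, respectively, leave $\intr K$ by time $t$. Letting $\varepsilon\to0$ and $r_0\to\|z_0\|$ in~\eqref{eq:killed} gives
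\begin{equation}\label{eq:almost}
\E f(\tilde x_t)-\E g(\tilde y_t)\le(r^\star)^p+\bigl(\sup|f|+\sup|g|\bigr)(P^x+P^y).
\end{equation}
For $p=1$, run both steps with an exponent $p'>1$ and $\beta=b+C(p'-1)$, as permitted by Lemma~\ref{lem:p1}. H\"older's inequality turns~\eqref{eq:killed} into $\E[\|z_t\|\mathbf 1_{\{\tau>t\}}]\le r(t)+o(1)$. Letting $p'\to1$ after the other two limits gives~\eqref{eq:almost} in this case too.

\emph{Step 3: removing the regularization.} The law of an SDE with Lipschitz coefficients depends on the dispersion only through its covariance~\cite[Chapters 5--6]{SV}. By A1, $\tilde x$ therefore has the law of the solution of
\[
d\hat x_s=F(\Pi\hat x_s,u^x(s))\,ds+\Sigma(\Pi\hat x_s,u^x(s))\,d\bs_s+\sqrt\delta\,d\bs'_s ,
\]
where $\bs'$ is an independent Brownian motion. As $\delta\to0$, this solution converges in probability, uniformly on $[0,t]$, to the one with $\delta=0$. The limit coincides with $x_s$ until it leaves $\intr K$.

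Let $P_K$ be the probability that $x_s$ leaves $\intr K$ by time $t$. Leaving $\intr K$ by time $t$ is a closed condition on paths. Hence
\[
\limsup_{\delta\to0}P^x\le P_K,\qquad\limsup_{\delta\to0}|\E f(\tilde x_t)-\E f(x_t)|\le2P_K\sup|f| .
\]
By Assumption~\ref{asm}, $P_K\to0$ as $K$ exhausts $\cD$. The same argument applies to $\tilde y$. Thus~\eqref{eq:almost} gives $\E f(x_t)-\E g(y_t)\le(r^\star)^p$, and~\eqref{eq:dual} yields~\eqref{eq:ISS}.
\end{proof}

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

\begin{proof}
We use criterion~\eqref{eq:neutral} and write $\partial_k=\partial_{e_k}$.

(Proof of item (i)) The extreme points are $\pm e_k$. For these, \eqref{eq:neutral} says that $\partial_kA_{ij}=0$ whenever $k\notin\{i,j\}$. Since $\cD$ is convex, this is the stated condition.

(Proof of item (ii)) For~\eqref{eq:quad}, we have $\partial_vA=vw^\top+wv^\top$ with $w=w_0+\lambda x$. Hence~\eqref{eq:neutral} holds for every $v$.

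(Proof of item (iii)) We first show that, at each point of differentiability, there is a vector $w$ such that
\begin{equation}\label{eq:proj}
\partial_kA=e_kw^\top+we_k^\top,\qquad k=1,\dots,n .
\end{equation}
For a strictly convex norm, \eqref{eq:neutral} holds for every $v$. The quadratic forms $q_k(\eta)=\eta^\top(\partial_kA)\eta$ thus form a vector parallel to $\eta$, that is, $\eta_lq_k=\eta_kq_l$. Since $n\ge2$, the polynomial $q_k$ is divisible by $\eta_k$, and the quotient is a linear form $2w^\top\eta$ independent of $k$. This is~\eqref{eq:proj}.

For $\ell_\infty$, take $i\ne j$, $s=\pm1$ and $\eta=e_i-se_j$. The span of the vertices orthogonal to $\eta$ contains $e_i+se_j$ and every $e_k$ with $k\notin\{i,j\}$. Therefore
\[
\partial_k(A_{ii}+A_{jj}-2sA_{ij})=0,\qquad(\partial_i+s\partial_j)(A_{ii}+A_{jj}-2sA_{ij})=0 .
\]
The first identity, for both signs, gives $\partial_kA_{ij}=0$ and $\partial_k(A_{ii}+A_{jj})=0$. Since $n\ge4$, we can apply the latter to the three pairs in any triple of indices different from $k$. This gives $\partial_kA_{ii}=0$ for $k\ne i$. The second identity, for both signs, now gives $\partial_jA_{ij}=\frac12\partial_iA_{ii}$. Hence~\eqref{eq:proj} holds with $w_i=\frac12\partial_iA_{ii}$.

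The function $w$ is measurable and locally bounded, and we differentiate~\eqref{eq:proj} in the sense of distributions. For $i\ne j$,
\[
2\partial_jw_i=\partial_i\partial_jA_{ii}=0,\qquad\partial_iw_i=\partial_i\partial_jA_{ij}=\partial_jw_j .
\]
So $Dw=\lambda\I_n$ for a scalar distribution $\lambda$. Choosing $i\ne j$ gives $\partial_j\lambda=\partial_i\partial_jw_i=0$, so $\lambda$ is constant. Thus $w=w_0+\lambda x$, and integrating~\eqref{eq:proj} gives~\eqref{eq:quad}.
\end{proof}

\section{Proof of Theorem~\ref{thm:bistable}}\label{app:bistable}

\begin{lemma}[Martingale increments]\label{lem:incr}
Fix $C,T,\lambda>0$. For a continuous local martingale $M$ with $d\langle M\rangle_t\le C\,dt$, the probability that
\[
|M_{t'}-M_t|\ge\lambda+\Lambda(t'-t)\quad\text{for some }0\le t\le t'\le T
\]
tends to zero as $\Lambda\to\infty$, uniformly in $M$.
\end{lemma}
\begin{proof}
By the Dambis--Dubins--Schwarz theorem~\cite[Section 3.4]{KS}, $M_t-M_0=B_{\langle M\rangle_t}$ for a Brownian motion $B$. The event implies that $|B_{s'}-B_s|\ge\lambda+\frac\Lambda C(s'-s)$ for some $0\le s\le s'\le CT$. Its probability tends to zero because Brownian paths are uniformly continuous on $[0,CT]$.
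\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bistable}]
\emph{Step 1: coordinates.} There are a vertex $v$ and a vector $\eta$ with $\eta^\top v=0$ such that $V(x)=\eta^\top A(x)\eta$ is not constant on some line parallel to $v$. The function $V$ is globally Lipschitz, so its restriction to this line has a nonzero derivative at some point $\bar x$. We translate so that $\bar x=0$, and replace $v$ by $-v$ if necessary. Then there are $\gamma,r_0>0$ with
\begin{equation}\label{eq:slope}
r\bigl(V(rv)-V(0)\bigr)\ge\gamma r^2\qquad\text{for }|r|\le r_0 .
\end{equation}
The set $\{\xi:\|\xi\|_*=\xi^\top v=1\}$ is a facet of the dual ball. Take $\xi$ in its relative interior, and rescale $\eta$ (and $\gamma$) so that $\xi\pm\eta$ belong to the facet. Then $\|\xi+s\eta\|_*=1$ for $|s|\le1$, and $\|\eta\|_*\le1$. Put $\bar r=r_0/5$ and
\[
r=\xi^\top x,\qquad z=x-rv,\qquad w=\eta^\top x=\eta^\top z .
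\]

\emph{Step 2: the drift.} Let $0<\varepsilon\le\theta$ and $L>c$, both to be chosen. Take a smooth $g:\real\to\real$ with $|g'|\le1$ and
\[
g(w)=\frac{2(L+c)w^2-V(0)}{8\varepsilon L}\qquad\text{for }|w|\le\varepsilon .
\]
This is possible because the slope on that interval is at most $(L+c)/(2L)<1$. Define
\[
F(x)=-(L+c)x+L\bigl(\xi^\top x+g(\eta^\top x)\bigr)v .
\]
The Jacobian of the last term is $Lv(\xi+g'\eta)^\top$, which has induced norm $L$. Hence $F$ is globally Lipschitz and $\osL(F)\le-c$. Along a solution,
\[
dz=-(L+c)z\,dt+(\I_n-v\xi^\top)\Sigma\,d\bs,\qquad dr=\bigl(-cr+Lg(w)\bigr)dt+\xi^\top\Sigma\,d\bs .
\]
Let $\tau$ be the first time at which $\|z\|=\varepsilon$, and set $\rho=r+w^2/(8\varepsilon)$. Before $\tau$, we have $|w|\le\varepsilon$ and $|\rho-r|\le\varepsilon/8$. It\^o's formula and the choice of $g$ give
\begin{equation}\label{eq:rho}
d\rho=\Bigl(-cr+\frac{V(x)-V(0)}{8\varepsilon}\Bigr)dt+dM,\qquad dM=\Bigl(\xi+\frac{w}{4\varepsilon}\eta\Bigr)^{\!\top}\Sigma\,d\bs .
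\end{equation}
We stop $M$ at $\tau$. Then $d\langle M\rangle\le C\,dt$, with $C$ independent of $\varepsilon$ and $L$.

\emph{Step 3: choice of the parameters.} Let $C_V$ be the Lipschitz constant of $V$. Suppose that $t<\tau$ and $\pm\rho\in[\theta/2,r_0/2]$. Then $\pm r\in[\theta/4,r_0]$. By~\eqref{eq:slope} and~\eqref{eq:rho}, the drift of $\pm\rho$ is at least
\[
2\Lambda:=\frac{\gamma\theta/4-C_V\varepsilon}{8\varepsilon}-cr_0 ,
\]
which tends to infinity as $\varepsilon\to0$. By Lemma~\ref{lem:incr}, we can fix $\varepsilon$ so that $\Lambda t_1\ge r_0/2$ and, for every $L$, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:good}
|M_{t'}-M_t|<\theta/2+\Lambda(t'-t)\qquad\text{for all }0\le t\le t'\le T .
\end{equation}

Next, $z_0=0$ for both initial states. Choose $\lambda>0$ so that $\|z\|<\varepsilon$ whenever all $|z_i|\le2\lambda$. If $|z_i|$ reaches $2\lambda$, consider its last passage from $\lambda$ to $2\lambda$, on an interval $[t,t']$. There the martingale part of $z_i$ changes by at least $\lambda+L\lambda(t'-t)$ in absolute value. By Lemma~\ref{lem:incr}, we can fix $L$ so that $\Prob(\tau>T)\ge1-\alpha/2$.

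\emph{Step 4: the barrier.} Consider the solution from $\theta v$, on the event that $\tau>T$ and~\eqref{eq:good} holds. Put $h(t)=\min\{\theta+\Lambda t,\,r_0/2\}$, so that $\rho_0=h(0)$. Suppose that $\rho_{t'}=h(t')-\theta/2$ at a first time $t'\le T$. Let $t<t'$ be the last earlier time with $\rho_t=h(t)$. On $[t,t']$ we have $\rho\in[\theta/2,r_0/2]$, and therefore
\[
M_{t'}-M_t\le\rho_{t'}-\rho_t-2\Lambda(t'-t)\le-\theta/2-\Lambda(t'-t).
\]
This contradicts~\eqref{eq:good}. Hence $\rho>h-\theta/2$ on $[0,T]$. On $[t_1,T]$, it follows that $r\ge r_0/2-\theta/2-\varepsilon/8\ge\bar r$. The same argument applies to $-\rho$ for the solution from $-\theta v$.

Finally, let $\alpha\le1/4$ and $t\in[t_1,T]$. Under any coupling, $\|x_t^+-x_t^-\|\ge2\bar r$ with probability at least $1/2$. This gives the bound on $W_1$.
\end{proof}

\end{document}
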